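# THE LEAST FALSE NORMAL UNDER LOCALISED KULLBACK–LEIBLER DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The robust Kullback–Leibler estimator of location and covariance and the local Gaussian correlation come from the same non-convex criterion. Their theory assumes that its minimiser is unique, and in the second case also that it converges as the bandwidth shrinks. This paper gives sharp conditions for both, in terms of one explicit number $c$, the local mass. For any distribution, dimension and bandwidth, the criterion has a single stationary point when $c>16/27$. The small-bandwidth limit is identified, and it exists when the limiting mass exceeds $1/2$. Neither constant can be lowered in any dimension $p\ge2$. For every $c$ the global minimisers are found in spectral form, up to two scalars. Two consequences are unexpected. Independent variables have identically vanishing local Gaussian correlation only if both are normal. And for clean data with independent coordinates and excess kurtosis $\kappa>0$, the robust covariance estimate acquires a huge spurious eigenvalue when the bandwidth falls below $\{\kappa^2p/(16\log p)\}^{1/4}$.*

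**1. The localised fit.** Let $F$ be a distribution on $\mathbb R^p$ that is not carried by a hyperplane. It may be the empirical distribution of a sample or the distribution behind it. Let $f_\theta$ be the normal density with parameter $\theta=(\mu,\Sigma)$, and let $K$ be a normal kernel with centre $x_0$ and covariance matrix $H$. We study the minimisers of
$$C(\theta)=\int Kf_\theta\,dx-\int K\log f_\theta\,dF. \tag{1.1}$$

Hjort (1994, Sections 5–7) proposed (1.1), with $x_0$ and $H/h^2$ set to robust pilot estimates, as a robust substitute for maximum likelihood. With $x_0$ moving, it is the local likelihood of Hjort and Jones (1996). For $p=2$ the correlation in the fitted $\Sigma$ is the local Gaussian correlation of Tjøstheim and Hufthammer (2013).

Uniqueness of the minimiser is an assumption in this literature; see Tjøstheim, Otneim and Støve (2022, Section 6). The small-bandwidth limit also rests on assumptions, as in Jordanger and Tjøstheim (2022). The difficulty is that $f_\theta$ must integrate to one. Without this requirement one has the convex log-quadratic fit of Loader (1996), which is explicit for a normal kernel (Strähl, Ziegel and Dümbgen, 2018).

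After an affine change of variables we may take $K(x)=\exp(-\frac12|x|^2)$. Put $W=\int K\,dF$, and let $m$ and $S$ be the mean and covariance matrix of $K\,dF/W$. Up to a constant,
$$C/W=\tfrac12\log|\Sigma|+\tfrac12\operatorname{tr}\Sigma^{-1}\{S+(m-\mu)(m-\mu)'\}+r, \tag{1.2}$$
where
$$r=M/W,\qquad M=\int Kf_\theta\,dx=|I+\Sigma|^{-1/2}\exp\{-\tfrac12\mu'(I+\Sigma)^{-1}\mu\}.$$
This is a normal negative log-likelihood plus a bounded term. Its sublevel sets are therefore compact, and minimisers exist.

Define the *local mass*
$$c=W\,|I-S|^{-1/2}\exp\{\tfrac12m'(I-S)^{-1}m\} \tag{1.3}$$
when $S<I$, and $c=\infty$ otherwise. It is the total mass of the Gaussian curve whose $K$-weighted moments of order $0,1,2$ agree with those of $F$. Equivalently, it is the mass of the Gaussian curve that matches the kernel-smoothed density to second order at $x_0$. A normal $F$ has $c=1$. A normal with a fraction $\varepsilon$ of outliers has $c\to1-\varepsilon$ as the outliers recede.

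**Theorem 1.** *If $c>16/27$, then $C$ has exactly one stationary point. It is the global minimiser, and the Hessian there is positive definite. For every $p\ge2$ there are distributions with $c$ arbitrarily close to $16/27$ for which $C$ has a continuum of global minimisers.*

Since $c$ can be computed from the data, the theorem certifies that a solution of the likelihood equations is the global one. On the open set $c>16/27$ the minimiser is a smooth function of $(W,m,S)$. For a fixed kernel, consistency and asymptotic normality then follow from the delta method, with no model assumption.

The proof occupies Sections 2–4. It uses the following principle, familiar from Mäkeläinen, Schmidt and Styan (1981).

**(P)** A smooth function on a connected manifold, with compact sublevel sets, whose stationary points are all non-degenerate local minima, has exactly one stationary point.

Indeed, every downward gradient trajectory converges to one of these minima, and their basins are open and disjoint.

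**2. Stationary points.** We add a constant coordinate, a device used for example by Kent and Tyler (1991). Put $y=(S^{-1/2}(x-m),1)\in\mathbb R^{p+1}$ and let $e$ be the last unit vector. Then $yy'$ has mean $I$ under $K\,dF/W$. For any $\delta$,
$$|x|^2=y'Z_\delta y+\delta,\qquad Z_\delta=\begin{pmatrix}S&S^{1/2}m\\ m'S^{1/2}&|m|^2-\delta\end{pmatrix}.$$

The tilted density $Kf_\theta/M$ is normal, with covariance $T=\Sigma(I+\Sigma)^{-1}$ and mean $(I-T)\mu$. Let $Q$ and $\widetilde Q$ be the means of $yy'$ under $f_\theta$ and under the tilted density. The form $y'Q^{-1}y$ equals one plus the squared Mahalanobis distance, and $|Q|=|\Sigma|/|S|$. The same holds for $\widetilde Q$. Comparing the two densities gives, with $\delta=\mu'(I+\Sigma)^{-1}\mu$,
$$\widetilde Q^{-1}=Q^{-1}+Z_\delta,\qquad -2\log M=\delta+\log(|Q|/|\widetilde Q|). \tag{2.1}$$

The score functions span the quadratics with mean zero under $f_\theta$. So $\theta$ is stationary exactly when $M(\widetilde Q-Q)=W(I-Q)$, that is,
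$$I=r\widetilde Q-\rho Q,\qquad \rho=r-1. \tag{2.2}$$

At such a point $Q$, $\widetilde Q$ and $Z_\delta$ commute. Take a common orthonormal eigenbasis $w_0,\ldots,w_p$, with eigenvalues $Q_j$, $\widetilde Q_j$ and $q_j$. Define $\sigma_j>-1$ by $Q_j=(1+\sigma_j)\widetilde Q_j$. Then (2.1) and (2.2) give
$$\widetilde Q_j=\frac1{1-\rho\sigma_j},\qquad q_j=\frac{\sigma_j(1-\rho\sigma_j)}{1+\sigma_j},\qquad 1-q_j=\frac{1+\rho\sigma_j^2}{1+\sigma_j}. \tag{2.3}$$

Thus $\sigma_j$ solves $\rho\sigma^2-(1-q)\sigma+q=0$ with $q=q_j$, subject to $\sigma>-1$ and $\rho\sigma<1$. We call
$$\sigma_{\rm reg}=\frac{2q}{1-q+\{(1-q)^2-4\rho q\}^{1/2}} \tag{2.4}$$
the *regular* root. For $q>0$ it increases with both $q$ and $\rho$. A second admissible root can occur only when $\rho>0$ and $q>0$. If it differs from the regular root we call it *exceptional*. It is the larger of the two, and
$$(1+\sigma_{\rm reg})(1+\sigma_{\rm exc})=r/\rho. \tag{2.5}$$

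Suppose $m=0$. Then $-\delta$ is a simple eigenvalue of $Z_\delta$, with eigenvector $e$. Hence $Qe=e$, so that $\mu=0$ and $\delta=0$. One $\sigma_j$ is zero and the others are the eigenvalues of $\Sigma$. Two further facts hold in this case.

(i) If $c<1$ then $\rho>0$. Otherwise $\sigma_j\le q_j/(1-q_j)$, which gives $1\ge r\ge1/c$.

(ii) At most one stationary point has only regular roots. For as $\rho$ grows the regular roots grow, so $M/W$ falls while $1+\rho$ rises.

The next inequality links the stationary points to $c$.

**Lemma 1.** *At a stationary point with $\rho>0$ we have $S<I$ and*
$$c^{-2}\ge r^2\prod_{j=0}^p(1+\rho\sigma_j^2), \tag{2.6}$$
*with equality if $m=0$.*

*Proof.* By (2.3), $I-Z_\delta$ is positive definite. So $S<I$, and $|I-Z_\delta|=|I-S|D$ with Schur complement $D=1+\delta-m'(I-S)^{-1}m>0$. Insert this and $W=M/r$ in (1.3), and use (2.1):
$$-2\log c=2\log r+\sum_j\log\{(1+\sigma_j)(1-q_j)\}+(D-1-\log D).$$
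The last bracket is non-negative, and it vanishes if $m=0$. Now apply (2.3). ∎

**3. Second derivatives.** For a symmetric matrix $E$ put $\varphi=\frac12y'Ey$, and consider the normal densities proportional to $f_\theta e^{t\varphi}$. These curves cover all directions at $\theta$. Adding a multiple of $ee'$ to $E$ leaves the curve unchanged. The second derivative of $C/W$ at $t=0$ is
$$\ddot C=r\,\widetilde{\operatorname{Var}}\,\varphi-\rho\operatorname{Var}\varphi+r(\widetilde{\rm E}\varphi-{\rm E}\varphi)^2,$$
where tildes refer to the tilted density. If $\rho\le0$, this is positive for all non-constant $\varphi$.

Let $\theta$ be stationary with $\rho>0$. Write $u=Qe$ and $\tilde u=\widetilde Qe$ for the two means of $y$. The variance formula for normal quadratic forms reads $\operatorname{Var}(y'Ey)=2\operatorname{tr}(EQEQ)-2(u'Eu)^2$. With $\xi_{jk}=(\widetilde Q_j\widetilde Q_k)^{1/2}w_j'Ew_k$ we obtain
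$$2\ddot C=\mathcal B(E)-r(\tilde u'E\tilde u)^2+\rho(u'Eu)^2, \tag{3.1}$$
$$\mathcal B(E)=\sum_{j,k}\{r-\rho(1+\sigma_j)(1+\sigma_k)\}\xi_{jk}^2+\frac r2\Big(\sum_j\sigma_j\xi_{jj}\Big)^2. \tag{3.2}$$
Since $e'\tilde u=1$, we can always arrange that $\tilde u'E\tilde u=0$. So the Hessian is positive definite whenever $\mathcal B$ is.

Introduce angles in $(-\pi/2,\pi/2)$ by $\tan\gamma=\sqrt\rho$ and $\tan\beta_j=b_j=\sqrt\rho\,\sigma_j$. Note that $\beta_j>-\gamma$. Inequality (2.6) becomes
$$c\le\cos^2\gamma\prod_j\cos\beta_j, \tag{3.3}$$
and the coefficients in (3.2) become
$$1-(b_j+b_k)\tan\gamma-b_jb_k=\frac{\cos(\gamma+\beta_j+\beta_k)}{\cos\gamma\cos\beta_j\cos\beta_k}. \tag{3.4}$$

**Lemma 2.** *If $\gamma,\alpha_1,\alpha_2\in[0,\pi/2)$ have sum at least $\pi/2$, then $\cos^2\gamma\cos\alpha_1\cos\alpha_2\le16/27$.*

*Proof.* The logarithm of the product is concave. Consider the point $\tan\gamma=1/\sqrt8$, $\tan\alpha_1=\tan\alpha_2=1/\sqrt2$. There the angles sum to $\pi/2$ and the product is $16/27$. All three partial derivatives of the logarithm equal $-1/\sqrt2$. The tangent plane gives the bound. ∎

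*Proof of uniqueness in Theorem 1.* Let $c>16/27$. By (P) it suffices to show that $\mathcal B$ is positive definite at every stationary point with $\rho>0$.

By (3.3) and Lemma 2, $\gamma+|\beta_j|+|\beta_k|<\pi/2$ for $j\ne k$. So all off-diagonal coefficients (3.4) are positive. What remains is the form
$$\sum_jd_j\xi_{jj}^2+\frac1{2\sin^2\gamma}\Big(\sum_jb_j\xi_{jj}\Big)^2,\qquad d_j=1-b_j^2-2b_j\tan\gamma. \tag{3.5}$$
Here $d_j\le0$ exactly when $\beta_j\ge\beta_*=\pi/4-\gamma/2$. This can happen for at most one index. If it happens for none we are done, so let $i$ be that index.

Put $N=2\sin^2\gamma+\sum_{j\ne i}b_j^2/d_j$. By the Cauchy–Schwarz inequality, (3.5) is at least $(d_i+b_i^2/N)\xi_{ii}^2$. It is also positive when $\xi_{ii}=0$ and some other $\xi_{jj}$ is non-zero. We therefore need only show
$$N|d_i|<b_i^2. \tag{3.6}$$
This is clear if $d_i=0$, so let $\beta_i=\beta_*+\eta$ with $\eta>0$.

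Define $\bar\beta\ge0$ by $\tan^2\bar\beta=\sum_{j\ne i}b_j^2$. Then $\prod_{j\ne i}\cos\beta_j\le\cos\bar\beta$, so (3.3) and Lemma 2 give $\bar\beta<\beta_*-\eta$. The function
$$G(\beta)=\frac{\tan^2\beta}{1-\tan^2\beta-2\tan\beta\tan\gamma}=\frac{\cos\gamma\,\sin^2\beta}{\cos(\gamma+2\beta)}$$
increases on $[0,\beta_*)$. Since $|b_j|\le\tan\bar\beta$ for $j\neq i$, we have $\sum_{j\ne i}b_j^2/d_j\le G(\bar\beta)<G(\beta_*-\eta)$. Consequently
$$\frac{b_i^2}{|d_i|}-\sum_{j\ne i}\frac{b_j^2}{d_j}>\cos\gamma\,\frac{\sin^2(\beta_*+\eta)-\sin^2(\beta_*-\eta)}{\sin2\eta}=\cos^2\gamma .$$
So (3.6) holds provided $\cos^2\gamma\ge2\sin^2\gamma$, that is, $\sin\gamma\le1/\sqrt3$.

To check this, use $\beta_i\ge\beta_*$ in (3.3). It gives $c^2\le\frac12(1-v^2)^2(1+v)$ with $v=\sin\gamma$. The right side decreases for $v>1/5$. At $v=1/\sqrt3$ it equals $\frac29(1+1/\sqrt3)$, which is less than $(16/27)^2$ because $81^2<3\cdot47^2$. Hence $v<1/\sqrt3$. ∎

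**4. Below the threshold.** Equations (2.3) leave up to $2^p$ choices of roots. Nearly all of them can be excluded, whatever the value of $c$. The reflection step below is modelled on the treatment of trust region problems (Moré and Sorensen, 1983).

**Theorem 2.** *At a global minimiser of $C$ at most one root is exceptional. If there is one, it belongs to the largest eigenvalue of $Z_\delta$.*

The matrix $Q$ contains $\mu$ and $\Sigma$, and by (2.3) it is
$$Q=\sum_j\frac{1+\sigma_j}{1-\rho\sigma_j}\,w_jw_j'.$$
The search over $p(p+3)/2$ parameters thus reduces to the two scalars $(r,\delta)$ and one binary choice. If the top eigenvalue is multiple, one also chooses an eigenvector for it.

*Proof.* By (3.1), a local minimum admits no $E$ with $u'Eu=0$ and $\mathcal B(E)<0$.

Suppose $\sigma_i$ and $\sigma_j$ are both exceptional. By (2.5) the coefficients of $\xi_{ii}^2$, $\xi_{jj}^2$ and $\xi_{ij}^2$ in (3.2) are negative. The three-dimensional space spanned by these coordinates contains an $E\ne0$ with $u'Eu=0$ and $\sum_k\sigma_k\xi_{kk}=0$. This is a contradiction.

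Now let $\sigma_i$ be exceptional, and suppose $q_j>q_i$ for some $j$. Then $\sigma_j$ is regular and $0<\sigma_j<\sigma_i$. By (2.5) and the monotonicity of (2.4), $(1+\sigma_i)(1+\sigma_j)>r/\rho$. Put $\omega_k=w_k'e$. If $\omega_i\omega_j=0$, then $E=w_iw_j'+w_jw_i'$ has $u'Eu=0$ and $\mathcal B(E)<0$, again a contradiction.

Otherwise write $Z=Z_\delta$ and put
$$w=\omega_jw_i-\omega_iw_j,\qquad R=I-2ww'Z/(w'Zw).$$
Then $R'ZR=Z$ and $e'R=e'$. So $y\mapsto Ry$ is an affine map of $x$ that preserves $|x|^2$ and volume. Composing $f_\theta$ with it gives a normal density with the same $M$ and the same $|\Sigma|$. The matrix $\Gamma=Q^{-1}$, whose eigenvalues at $i$ and $j$ are $q_i/\sigma_i$ and $q_j/\sigma_j$, is replaced by $R'\Gamma R$.

Let $\pi_k=q_k(w_k'w)^2/(w'Zw)$ for $k=i,j$. These are positive and sum to one. The change in $C/W$ is
$$\tfrac12\operatorname{tr}(R'\Gamma R-\Gamma)=-2\pi_i\pi_j(q_j-q_i)(1/\sigma_j-1/\sigma_i)<0.$$
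So $\theta$ was not a global minimiser. ∎

*Proof of sharpness in Theorem 1.* Fix $a<16/27$. Give weight $a$ to $\mathcal N\{0,\operatorname{diag}(1,1,\varepsilon,\ldots,\varepsilon)\}$, and spread the rest uniformly on a sphere of large radius. The criterion is invariant under rotations of the first two coordinates. It suffices to show that no minimiser is invariant. By compactness we may check this in the limit of infinite radius. There $c=a$ and $m=0$, and the eigenvalues of $S$ are $\frac12,\frac12$ and $\varepsilon/(1+\varepsilon)$.

An invariant minimiser has equal roots in the first two coordinates. By Theorem 2 all its roots are then regular, and by (i) it has $\rho>0$. A real root at $q=\frac12$ requires $\rho\le\frac18$, and (2.4) then gives $\sigma\le2$. The remaining roots are at most $2\varepsilon$. Equality in (2.6) yields
$$a^{-2}\le(9/8)^2(3/2)^2(1+\varepsilon^2/2)^{p-2}=(27/16)^2(1+\varepsilon^2/2)^{p-2}.$$
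This is false for small $\varepsilon$. ∎

In particular, take the standard bivariate normal with $H=I$ and a remote ring of outliers. The fit is unique when their fraction is below $11/27$, and it is not unique when their fraction is above.

**5. Small bandwidths.** Return to the original units, with $x_0=0$ and $H=h^2I$. Other kernel shapes reduce to this one by a linear map. Suppose $F$ has a positive $C^2$ density $f$ near $0$, and put $g=\nabla\log f(0)$ and $B=-\nabla^2\log f(0)$.

The normal family has one parameter too few to match $f$ to second order. The normal with precision matrix $P$ matches value and gradient exactly when $\mu=P^{-1}g$ and $P$ lies on the hypersurface
$$\mathcal S=\{P>0:\Phi(P)=\Phi_0\},\qquad \Phi(P)=\log|P|-g'P^{-1}g,$$
where $\Phi_0=2\log\{(2\pi)^{p/2}f(0)\}$. The limiting form of the local mass is
$$c_0=(2\pi)^{p/2}f(0)\,|B|^{-1/2}\exp(\tfrac12g'B^{-1}g)$$
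when $B>0$, and $c_0=\infty$ otherwise. This number is affine invariant.

**Theorem 3.** *(a) As $h\to0$ the minimisers of $C$ stay in a compact set. Every limit point is of the form $(\mu,\Sigma)=(P^{-1}g,P^{-1})$, where $P$ is a point of $\mathcal S$ nearest to $B$ in Frobenius norm.*

*(b) If $c_0>1/2$ the nearest point is unique, so the fit converges. The fit to a sample of size $n$ converges in probability to the same limit if $nh^{p+4}\to\infty$.*

*(c) For every $p\ge2$ and every value $c_0\in(0,1/2)$ there is an $F$ whose fit is non-unique for all small $h$.*

*Proof.* (a) Let $\ell$ be the second order Taylor polynomial of $\log f$ at $0$, and let $\phi$ be the standard normal density. Write
$$\log f_\theta(hz)-\ell(hz)=h^2\Lambda(z),\qquad \Lambda(z)=\lambda_0+\lambda_1'z-\tfrac12(z'Ez-\operatorname{tr}E),$$
where $E=P-B$ and $P=\Sigma^{-1}$. Up to a positive factor and an additive constant, $C$ equals
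$$h^{-4}\int\phi\,e^{\ell(hz)}\big(e^{h^2\Lambda}-1-h^2\Lambda\big)\,dz+h^{-2}\int\phi\,\Lambda\,\big\{e^{\ell(hz)}dz-h^{-p}dF(hz)\big\}. \tag{5.1}$$
The second term is linear in $\Lambda$. Its coefficients tend to zero, by Taylor's theorem near $0$ and the decay of $\phi$ elsewhere. So (5.1) is a convex function of $\Lambda$ which converges, uniformly on bounded sets, to
$$\tfrac12f(0)\big(\lambda_0^2+|\lambda_1|^2+\tfrac12\|E\|^2\big). \tag{5.2}$$
In particular its sublevel sets are bounded uniformly in small $h$.

We have $P\mu=g+h\lambda_1$, and the condition that $f_\theta$ integrates to one reads
$$\log|P|-(g+h\lambda_1)'P^{-1}(g+h\lambda_1)=\Phi_0+h^2(2\lambda_0+\operatorname{tr}E). \tag{5.3}$$
The derivative of $\Phi$ in the direction $I$ is positive. So any $P_0\in\mathcal S$ is a limit of solutions of (5.3) of the form $P=P_0+t_hI$, $\lambda_0=0$, $\lambda_1=0$. The minimisers therefore have bounded $\Lambda$. By (5.3) their $|P|$ stays away from zero, and their limit points lie in $\mathcal S$. Comparing values of (5.2) proves (a).

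For a sample, the coefficients of the linear term change by $O_p\{h^{-2}(nh^p)^{-1/2}\}$. The same argument applies when this tends to zero.

(b) The set $\mathcal S$ is closed, and each line with direction $I$ crosses it once, transversally. So it is a connected manifold, and we may apply (P) to $\frac12\|P-B\|^2$ on it.

Put $\Sigma=P^{-1}$, $\mu=\Sigma g$ and $V=\nabla\Phi(P)=\Sigma+\mu\mu'$. At a stationary point there is a multiplier $\rho$ with
$$B=P+\rho V. \tag{5.4}$$
On the tangent space $\operatorname{tr}(EV)=0$, the Hessian is
$$\|E\|^2-\rho\{\operatorname{tr}(EVEV)-(\mu'E\mu)^2\}.$$
The bracket equals $\operatorname{tr}(E\Sigma E\Sigma)+2\mu'E\Sigma E\mu\ge0$, so the Hessian is positive when $\rho\le0$.

Let $\rho>0$, so that $B>0$, and let $b_j$ be the eigenvalues of $\sqrt\rho\,V$. The matrix
$$\begin{pmatrix}P&-g\\-g'&1+g'P^{-1}g\end{pmatrix}$$
has determinant $|P|$, and its inverse has upper left block $V$. Add $\rho V$ to its upper left block and take determinants. This gives $|P|\,|I+\rho V^2|=|B|D$, with $D=1+g'P^{-1}g-g'B^{-1}g$. Hence
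$$-2\log c_0=\Phi(B)-\Phi(P)=\sum_j\log(1+b_j^2)+(D-1-\log D).$$
Thus $\prod_j(1+b_j^2)<4$. Since $(1+st)^2\le(1+s^2)(1+t^2)$, we get $b_i\bar b_i<1$ for each $i$, where $\bar b_i^2=\sum_{j\ne i}b_j^2$.

In the eigenbasis of $V$ the Hessian is at least $\sum_{j,k}(1-b_jb_k)E_{jk}^2$, and the tangent space is $\sum_jb_jE_{jj}=0$. The off-diagonal coefficients are positive, and at most one $b_i$ is $\ge1$. For such an $i$ put $N=\sum_{j\ne i}b_j^2/(1-b_j^2)$. On the tangent space,
$$b_i^2E_{ii}^2\le N\sum_{j\ne i}(1-b_j^2)E_{jj}^2,\qquad N(b_i^2-1)\le\frac{\bar b_i^2(b_i^2-1)}{1-\bar b_i^2}<1\le b_i^2.$$
So the diagonal part is positive definite too, and (P) applies.

(c) Give weight $c_0$ to $\mathcal N(0,B^{-1})$, with $B=\operatorname{diag}(1,1,L,\ldots,L)$, and spread the rest uniformly on the unit sphere. By (a) it suffices to show that no nearest point is invariant under rotations of the first two coordinates.

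Suppose $P$ is such a point. By (5.4) it commutes with $B$, and $\rho>0$ because $|P|=c_0^2|B|<|B|$. Its first two eigenvalues equal some $t$ with $t+\rho/t=1$. The Hessian in the direction $E_{12}$ must be non-negative, so $\rho\le t^2$ and $t\ge\frac12$. The distance from $B$ to $\mathcal S$ is less than one, so the other eigenvalues exceed $L-1$. Hence $c_0^2\ge\frac14(1-1/L)^{p-2}$, which fails for large $L$. ∎

**6. Local Gaussian correlation.** Now let $p=2$. The results here concern the full five-parameter fit, and not the simplified version in which the local means and variances are held fixed.

6.1. THE $t$ DISTRIBUTION. Take $f(x)=(\nu/2\pi)(1+v)^{-(\nu+2)/2}$ with $v=|x|^2$. Then $c_0=\infty$ for $v\ge1$. For $v<1$ direct calculation gives
$$c_0=\frac{\nu}{\nu+2}\,\frac{(1+v)^{(1-\nu)/2}}{(1-v)^{1/2}}\exp\Big\{\frac{(\nu+2)v}{2(1-v)}\Big\}\ge\frac\nu{\nu+2}.$$
By affine invariance, the limiting local correlation of any bivariate $t$ distribution with $\nu>2$ exists at every point.

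For $\nu<2$ this fails at the centre of the spherical $t$. By (5.4) and the proof of (c), the nearest points have eigenvalues proportional to $1\pm(1-4c_0^2)^{1/2}$, with arbitrary axes. For the Cauchy distribution, every value in $[-\sqrt5/3,\sqrt5/3]$ is a limiting local correlation.

6.2. INDEPENDENT COMPONENTS. One would want independent variables to have zero local correlation. Outside the normal case they do not.

**Theorem 4.** *Let $F=F_1\times F_2$, and let $H$ be diagonal.*

*(a) For fixed $H$, there is a minimiser with $\Sigma_{12}=0$ at every $x_0$ if and only if $F_1$ and $F_2$ are both normal.*

*(b) Let $F_1=F_2$ be a $t$ distribution with $\nu>0$ degrees of freedom, and let $H=h^2I$. The small-bandwidth limit of the local correlation at $(x,x)$ exists for large $x$, and it tends to $-1$ as $x\to\infty$.*

*Proof.* (a) If $F$ is normal, its own parameter is the minimiser. For the converse, write (2.2) in the coordinates of Section 1:
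$$m=(I-rT)\mu,\qquad S=rT+(1-r)\Sigma+r(1-r)T\mu\mu'T.$$
Independence gives $S_{12}=0$. If also $\Sigma_{12}=0$ and $m_1m_2\ne0$, these equations force $r=1$. Then $\widetilde Q=I$ and $M=W$, so $c=1$.

Let $\ell_i$ be the logarithm of the $i$th smoothed marginal density, and put $k_i=-\ell_i''$. The function $\ell_i$ is real-analytic and not constant, and $m_i=\ell_i'$ has isolated zeros. Moreover $c=c_1c_2$, where
$$\log c_i=\text{const}+\ell_i-\tfrac12\log k_i+(\ell_i')^2/(2k_i).$$
Since $c=1$ on an open rectangle, each $c_i$ is finite and constant on an interval. The derivative of $\log c_i$ is $-k_i'\{k_i+(\ell_i')^2\}/(2k_i^2)$, so $k_i$ is constant there. By analyticity the smoothed marginal is normal, and hence so is $F_i$.

(b) For large $x$ we have $B=-\beta I$ with $\beta>0$, so $c_0=\infty$ and the limit exists. Also $|g|^2\asymp x^{-2}$ and $\Phi_0=-4(\nu+1)\log x+O(1)$. By symmetry the limit $P$ has eigenvectors $(1,1)$ and $(1,-1)$. Call the eigenvalues $P_+$ and $P_-$, and put $J=|g|^2/P_+$. Eliminating $\rho$ from (5.4) gives
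$$\frac{P_+(P_++\beta)}{P_-(P_-+\beta)}=1+J,\qquad\text{whence}\qquad(1+J)^{1/2}\le P_+/P_-\le1+J.$$
Suppose $J$ were bounded along a sequence. Then both eigenvalues would be at least of order $x^{-2}$, so $\Phi(P)\ge-4\log x-O(1)$. This contradicts $\Phi(P)=\Phi_0$. Hence $P_+/P_-\to\infty$, and the correlation $(P_--P_+)/(P_-+P_+)$ tends to $-1$. ∎

**7. Robust estimation in high dimension.** Hjort (1994, Section 7) suggests $h=2$ for the multivariate estimator and asks, in Section 6, for criteria for such choices. In high dimension no fixed $h$ is safe, even without outliers and with perfect pilot estimates.

Let $F$ have independent, identically distributed, symmetric coordinates, with variance $1$ and finite excess kurtosis $\kappa>0$. Take $x_0=0$ and $H=h^2I$.

**Theorem 5.** *Let $p\to\infty$ and $h\to\infty$, and put $\tau=\kappa^2p/(64h^4\log h)$.*

*(a) If $\limsup\tau<1$, the minimiser is eventually unique, with $\mu=0$ and $\Sigma=(1+o(1))I$.*

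*(b) If $\liminf\tau>1$, then eventually every minimiser has $p-1$ eigenvalues $1+o(1)$, and one eigenvalue*
$$h^2\exp\{(1+o(1))\,\kappa p/(4h^4)\}$$
*whose eigenvector is arbitrary.*

The critical bandwidth is thus asymptotic to $\{\kappa^2p/(16\log p)\}^{1/4}$.

*Proof.* Work in the coordinates of Section 1, where variances are divided by $h^2$. Then $m=0$ and $S=sI$, and $C$ is invariant under all rotations. With $\lambda=h^{-2}$,
$$p^{-1}\log W=-\tfrac12\lambda+\tfrac18(\kappa+2)\lambda^2+o(\lambda^2),\qquad s=\lambda-\tfrac12(\kappa+2)\lambda^2+o(\lambda^2).$$
Hence $L=-\log c\sim\kappa ps^2/8$, and $L^2/(ps^2)\sim\tau\log h$. By (i), $\rho>0$.

Put $t_j=\sigma_j/(1+\sigma_j)$ for the $p$ eigenvalues of $\Sigma$. At $\mu=0$, (1.2) equals a constant plus
$$U=\sum_jk(t_j)+\{\rho-\log(1+\rho)\},\qquad k(t)=\tfrac12\{\log(t/s)+s/t-1\},$$
where
$$\log r=L-\tfrac12\sum_j\log\frac{1-s}{1-t_j}. \tag{7.1}$$
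All terms of $U$ are non-negative. Two trial points with $r=1$ bound its minimum. Raising a single $t_j$ above $s$ gives $U\le k(1)=\log h+O(1)$. Raising all of them equally gives $U\sim L^2/(ps^2)\sim\tau\log h$.

At a minimiser the first bound gives $\rho=O(\log h)$. By (2.4) the regular roots then satisfy $\sigma\sim s$. By Theorem 2 at least $p-1$ roots are regular.

(a) Here $U\le(1-\eta)\log h$ for some $\eta>0$. An exceptional root would therefore have $t=O(h^{-2\eta})$. But by (2.5) it satisfies $(1+\sigma)^2>1+1/\rho$, so it is at least of order $1/\log h$. Hence all roots are regular, and (ii) gives uniqueness.

(b) Here $L$ is at least of order $\log h$, and $\log r=o(L)$. Let $A$ be the amount that the regular roots subtract in (7.1). They contribute $(1+o(1))A^2/(ps^2)$ to $U$. The first bound then gives $A\le(1+o(1))L/\sqrt\tau$.

A fixed fraction of $L$ must therefore be subtracted by an exceptional root, and this root tends to infinity. It contributes $k(1)-o(1)$ to $U$, which leaves only $o(1)$ for the other terms. So $A=o(\sqrt L)$, and (7.1) gives $\log\sigma_{\rm exc}\sim2L$. ∎

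For fixed $h$, suppose a single coordinate has local mass $c_1<1$. Then $U\le k(1)=O(1)$ forces $\log r=O(1)$ and $A=O(\sqrt p)$. So there is a spurious eigenvalue of size $c_1^{-2p}e^{O(\sqrt p)}$.

The condition $c_1<1$ holds for every $h$ when the coordinates are non-degenerate scale mixtures of normals, such as logistic or Laplace variables. To see this, let $\zeta$ be the random variance and put $Y(\lambda)=\{{\rm E}(1+\lambda\zeta)^{-1/2}\}^{-2}$. This is a power mean of affine functions and is strictly concave. Formula (1.3) then gives $c_1^{-2}=Y-\lambda Y'>Y(0)=1$.

The analysis also points to a remedy. Non-uniqueness occurs only when $c<1$, where the fit has to dispose of surplus mass. One may instead minimise (1.1) over the curves $af_\theta$ with $0<a\le1$, in the spirit of the unnormalised models of Kanamori and Fujisawa (2015). The logarithms of these curves form a convex set, by Hölder's inequality, and the criterion is strictly convex on it. The solution is therefore unique for every $F$. For $c\ge1$ it is the original fit. For $c\le1$ it is
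$$a=c,\qquad\mu=(I-S)^{-1}m,\qquad\Sigma=S(I-S)^{-1}$$
in the coordinates of Section 1. It has no spurious eigenvalue in the setting of Theorem 5, and its bias from remote outliers vanishes as they recede.

The sharp constants above are proved for normal kernels and $p\ge2$. The best constants for other kernels, and for $p=1$ at a fixed bandwidth, are not determined here.

**References**

Hjort, N.L. (1994). Minimum L2 and robust Kullback–Leibler estimation. *Proceedings of the 12th Prague Conference*; arXiv:2602.18170.

Hjort, N.L. and Jones, M.C. (1996). Locally parametric nonparametric density estimation. *Annals of Statistics* **24**, 1619–1647.

Jordanger, L.A. and Tjøstheim, D. (2022). Nonlinear spectral analysis: a local Gaussian approach. *Journal of the American Statistical Association* **117**; arXiv:1708.02166.

Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. *Biometrika* **102**, 559–572.

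Kent, J.T. and Tyler, D.E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics* **19**, 2102–2119.

Loader, C.R. (1996). Local likelihood density estimation. *Annals of Statistics* **24**, 1602–1618.

Mäkeläinen, T., Schmidt, K. and Styan, G.P.H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. *Annals of Statistics* **9**, 758–767.

Moré, J.J. and Sorensen, D.C. (1983). Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing* **4**, 553–572.

Strähl, C., Ziegel, J.F. and Dümbgen, L. (2018). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

Tjøstheim, D. and Hufthammer, K.O. (2013). Local Gaussian correlation: a new measure of dependence. *Journal of Econometrics* **172**, 33–48.

Tjøstheim, D., Otneim, H. and Støve, B. (2022). Statistical dependence: beyond Pearson's ρ. *Statistical Science* **37**, 90–109; arXiv:1809.10455.
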